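\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}

\title{What Feedback and the Time Horizon Are Worth\\ in Extreme Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extreme bandit problem, a policy samples from $K$ distributions and keeps the smallest cost. Nishihara, Lopez-Paz and Bottou define its extreme regret as the factor by which its budget must grow to match an oracle, and they show that not knowing the distributions costs a factor of $K$. The optimal oracle has two further privileges: it sees each sample before choosing the next, and it is told the time horizon. We ask what each is worth. An oracle that must make all of its pulls in one batch has worst-case extreme regret exactly $K$. With $r\ge2$ batches, this falls to $(1+o(1))$ times the $(r-1)$-fold logarithm of $K$, so $\log^*K\pm O(1)$ batches are necessary and sufficient for bounded regret. The horizon is worth only a constant factor. Against the best single arm, the optimal factor for a fixed sequence of pulls is $e$. With feedback, an asymptotic factor of $2$ is achievable even against the optimal oracle, while a factor of $1$ is impossible already for two known arms.
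\end{abstract}

\section{Introduction}

Random search draws hyperparameters from a proposal distribution, trains a model for each draw, and reports the lowest validation error. Suppose that $K$ proposals are available, and that experience with similar tasks has told us the distribution of errors that each one produces. Nothing is left to learn, but two constraints remain. Training jobs run in parallel, so most are launched before the results of the others are known. The search may also be stopped at a time that was not fixed in advance.

\citet{nishihara} study the choice among proposals as an extreme bandit problem. They prove that a policy which does not know the distributions may need $K$ times as many samples as an oracle which does. They also point out that there is more than one reasonable oracle. The best arm changes with the horizon, and an oracle can gain from reacting to its samples even though they teach it nothing about the arms. Neither effect occurs when costs are summed. Their paper exhibits these effects without measuring them.

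We measure both on the scale of extreme regret. Theorem~\ref{thm:feedback} concerns feedback. Without it, complete knowledge of the distributions is no better in the worst case than cycling through the arms. A second round of pulls lowers the regret from $K$ to about $\log K$, a third to about $\log\log K$, and so on. Theorem~\ref{thm:horizon} concerns the horizon. Not knowing it rules out vanishing regret, but the loss is bounded by a small constant that does not depend on $K$. Our upper bounds hold for arbitrary distributions on $[0,1]$, and they match the oracle's expected cost with no approximation error.

\section{The Extreme Bandit Setting}

The arms are distributions $\mu_1^K=(\mu_1,\ldots,\mu_K)$ on $[0,1]$, with distribution functions $F_1,\ldots,F_K$. At time $t$, a policy picks an arm $k_t$ and receives a fresh sample $x_{k_t,t}$ from it. Policies may be randomized. We write
\[
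y_0=1,\qquad y_t=\min\{y_{t-1},x_{k_t,t}\},
\]
and call $V_T(\pi)=\E[y_T]$ the value of $\pi$ at horizon $T$. If $\pi$ takes the horizon as an input, then $V_T(\pi)$ refers to the run in which it is told $T$.

\begin{definition}[\citealp{nishihara}]
The extreme regret of $\pi$ with respect to $\pi_*$ is
\[
R_T^{\pi,\pi_*}=\frac1T\min\{T'\ge1: V_{T'}(\pi)\le V_T(\pi_*)\}.
\]
\end{definition}

All logarithms are natural, and $a^+=\max\{a,0\}$.

\section{Oracle Models}

An oracle is a policy that may depend on $\mu_1^K$. We use two benchmarks from \citet{nishihara}, both of which are told the horizon $T$. The \emph{single-armed oracle} $\pi_{\rm sa}$ always plays an arm $k^*(T)$ that minimizes $\int_0^1(1-F_k(x))^T\,dx$. The \emph{optimal oracle} $\pi_{\rm opt}$ minimizes $V_T$ over all policies.

Our first model limits feedback.

\begin{definition}[$r$-round oracle]
An $r$-round oracle is told $T$ and divides its $T$ pulls into $r$ batches, which may be empty. The size and composition of a batch can depend only on the samples from earlier batches and on internal randomness. Let $\pi_r$ be an $r$-round oracle of least value, and put
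\[
\rho_r(K)=\sup_{\mu_1^K}\ \limsup_{T\to\infty}R_T^{\pi_r,\pi_{\rm opt}}.
\]
\end{definition}

Our second model withholds the horizon.

\begin{definition}[horizon-free oracle]
A horizon-free oracle is an oracle that is not told $T$. It is \emph{non-adaptive} if its sequence of arms is independent of the samples.
\end{definition}

The simplest way to remove the horizon from the single-armed oracle is to replace it with the current time.

\begin{definition}[diagonal oracle]
The diagonal oracle $\pi_{\rm diag}$ plays the arm $k^*(t)$ at time $t$.
\end{definition}

\section{Main Results}

Define the iterated logarithms of $K$ by $\ell_0=K$ and $\ell_i=\max\{1,\log\ell_{i-1}\}$. Let $\log^*K$ be the least $i$ with $\ell_i=1$.

\begin{theorem}[feedback]\label{thm:feedback}
For every $K$, we have $\rho_1(K)=K$. For every $K$ and every $r\ge2$,
\[
\ell_{r-1}-4\log\ell_{r-1}-3\ \le\ \rho_r(K)\ \le\ \ell_{r-1}+29 .
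\]
\end{theorem}

The constants do not depend on $r$. Hence $\log^*K+1$ rounds give regret at most $30$, and any regret bound that is independent of $K$ requires $\log^*K-O(1)$ rounds.

\begin{theorem}[horizon]\label{thm:horizon}
The following statements hold.
\begin{enumerate}[label=(\Alph*)]
\item For every tuple and every $T$, we have $R_T^{\pi_{\rm diag},\pi_{\rm sa}}<e$.
\item For every $K$ and every $0<c<e^{1-2/\sqrt K}$, there is a tuple $\mu_1^K$ on which every non-adaptive horizon-free oracle $\pi$ has $\limsup_TR_T^{\pi,\pi_{\rm sa}}\ge c$.
\item For every tuple, there is a horizon-free oracle $\pi$ with $\limsup_TR_T^{\pi,\pi_{\rm opt}}\le2$.
\item There is a pair of arms on which every horizon-free oracle $\pi$ has $\limsup_TR_T^{\pi,\pi_{\rm sa}}\ge1.01$.
\end{enumerate}
\end{theorem}

By (A) and (B), the best constant without feedback is $e$. By (C), feedback gives a smaller constant against a stronger benchmark. Part (D) shows that the impossibility of ``no extreme regret'' proved by \citet{nishihara} persists when the distributions are revealed.

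We assemble the proofs in Section~\ref{sec:proofs}. To compete with the optimal oracle, we compare it with one fictitious arm (Section~\ref{sec:envelope}). For the lower bounds, we first make a single time scale hard and then repeat the construction at infinitely many scales, as \citet{nishihara} do. The next lemma carries out the repetition once for all of our constructions.

A \emph{template} is a tuple of bounded, nondecreasing, right-continuous functions $H_k\colon[0,1)\to[0,\infty)$. At scale $N$, it defines the tuple $\nu^N$ of distributions on $[0,1]$ whose $k$th arm exceeds $x\in[0,1)$ with probability $e^{-H_k(x)/N}$. We write $Y_t$ for the best cost after $t$ pulls from $\nu^N$.

\begin{lemma}\label{lem:transfer}
For every template, there are a tuple $\mu_1^K$ and integers $N_m\to\infty$ with the following property. Any policy for one of $\mu_1^K$ and $\nu^{N_m}$ can be simulated on the other in such a way that
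\[
2^m\E[y_t]-1-\E[Y_t]\to0\qquad\text{as }m\to\infty,
\]
uniformly over policies and over $t/N_m$ in any compact subset of $(0,\infty)$. The simulation preserves the properties of being $r$-round, horizon-free, non-adaptive and single-armed.
\end{lemma}

The proof is in Appendix~\ref{app:transfer}. To obtain a tuple with $\limsup_TR_T\ge c$, it therefore suffices to find a template, a margin $\delta>0$ and finitely many times $\tau>0$ such that the following holds for all large $N$. For every policy in the class under study, there is one of these $\tau$ for which its value on $\nu^N$ at horizon $\lfloor c\lceil\tau N\rceil\rfloor$ exceeds the benchmark's value at horizon $\lceil\tau N\rceil$ by at least $\delta$. When working with a template, we measure time in units of $N$ pulls, and $o(1)$ refers to $N\to\infty$.

\subsection{Lower Bound on the Cost of the Optimal Oracle}\label{sec:envelope}

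The expected improvement of arm $k$ over a cost $w$ is $g_k(w)=\E[(w-x_{k,1})^+]=\int_{-\infty}^wF_k$. Let $g=\max_kg_k$, and let $G$ be the right derivative of $g$. The function $g$ is convex, vanishes on $(-\infty,0]$, and has slope $1$ on $[1,\infty)$. Thus $G$ is the distribution function of a random variable $\bar x\in[0,1]$ with $\E[(w-\bar x)^+]=g(w)$. We call its distribution the \emph{envelope}, and we put
\[
v_T=\int_0^1(1-G(x))^T\,dx .
\]

\begin{lemma}\label{lem:envelope}
The envelope has the following properties.
\begin{enumerate}[label=(\Alph*)]
\item For every $w$, there are arms $k,k'$ with $g_k(w)=g_{k'}(w)=g(w)$, $F_k(w-)=G(w-)$ and $F_{k'}(w)=G(w)$.
\item Every policy satisfies $\E[y_T]\ge v_T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each one-sided derivative of a finite maximum of convex functions equals the corresponding derivative of one of the functions attaining the maximum. This gives (A).

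For (B), let $\bar x_1,\ldots,\bar x_T$ be independent samples from the envelope, hidden from the policy. Put $w_t=\min\{y_{t-1},\bar x_{t+1},\ldots,\bar x_T\}$. Both $x_{k_t,t}$ and $\bar x_t$ are fresh samples given $(k_t,w_t)$, so
\[
\E\min\{w_t,x_{k_t,t}\}=\E[w_t-g_{k_t}(w_t)]\ge\E[w_t-g(w_t)]=\E\min\{w_t,\bar x_t\}.
\]
That is, $\E\min\{y_t,\bar x_{t+1},\ldots,\bar x_T\}$ is nondecreasing in $t$. It equals $v_T$ at $t=0$ and $\E[y_T]$ at $t=T$.
\end{proof}

\subsection{Upper Bound for $r$ Rounds}

We will measure a cost by the logarithm of its excess over $v_T$, which we call its level. To match the envelope, it is enough to end above level $L$ with probability slightly less than $e^{-L}$. A single batch can provide this rate of decay across a range of levels $[a,b]$ using about $T\log(b/a)$ pulls. Feedback shortens the range. If an early round ends at a high level, an unlikely event has already occurred, and on that event we can afford to ignore the levels far below.

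\begin{lemma}\label{lem:rounds-upper}
For every $r\ge2$ and every $T$, some $r$-round oracle has value at most $v_T$ and uses at most $(\ell_{r-1}+29)T+rK$ pulls.
\end{lemma}

\begin{proof}
Write $v=v_T$ and $\bar y=\min_{t\le T}\bar x_t$. Since $\E[\bar y]=v$, we can define
\begin{equation}\label{eq:sigma}
\sigma=\E[(\bar y-v)^+]=\E[(v-\bar y)^+]\le\sum_{t\le T}\E[(v-\bar x_t)^+]=Tg(v).
\end{equation}
If $\sigma=0$, then $G(v)=1$, and one pull suffices by Lemma~\ref{lem:envelope}(A). Assume that $\sigma>0$. The \emph{level} of a cost $y$ is $\log((y-v)^+/\sigma)\in[-\infty,\infty)$. Markov's inequality gives $(1-G(v+\sigma e^L))^T\le e^{-L}$. By Lemma~\ref{lem:envelope}(A), for each $L>0$ some arm produces a level above $L$ with probability at most $e^{-L/T}$. Let $\kappa(L)$ be the first such arm.

Suppose that the best cost so far has level $b$. Let $a\ge1$, and let $\phi$ be a smooth increasing function with $\phi(0)=0$. The \emph{sweep from $a$ with profile $\phi$} is the batch that pulls each arm $k$
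\[
\left\lceil T\int_a^b\ind[\kappa(L)=k]\,\phi'(L-a)\,\frac{dL}{L}\right\rceil
\]
times. It is empty if $b\le a$. After this batch, the best level $\Lambda$ satisfies
\begin{equation}\label{eq:sweep}
P(\Lambda>a+s)\le e^{-\phi(s)}\qquad\text{for all }s\ge0 .
\end{equation}
Indeed, the probability is zero if $a+s\ge b$. Otherwise, for each $L\le a+s$, the arm $\kappa(L)$ exceeds level $a+s$ with probability at most $e^{-L/T}$. Multiplying over the pulls gives the bound $\exp(-\int_a^{a+s}\phi'(L-a)\,dL)$.

For $1\le i<r$, define
\[
\epsilon_i=2^{-(r-i)},\qquad D_0=K,\qquad D_i=\log(D_{i-1}/\epsilon_i^2),\qquad\alpha_i=\epsilon_i/D_{i-1}.
\]
Then $D_i\ge1$ and $\epsilon_i\alpha_i=e^{-D_i}$. Let $\Lambda_i$ be the best level after round $i$. The oracle maintains the numbers
\[
a_0=1,\qquad a_i=a_{i-1}+e^{-D_i}(\Lambda_i-a_{i-1})^+\quad(1\le i<r).
\]
In round $1$, it pulls every arm $\lceil\alpha_1T\rceil$ times. In round $i$ with $1<i<r$, it sweeps from $a_{i-1}$ with profile $\alpha_is$. In round $r$, it sweeps from $a_{r-1}$ with profile $s+2\log(1+s)$. We will add further pulls to the last round below.

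We first bound the value. For $i<r$, conditionally on the earlier rounds, $\alpha_i(\Lambda_i-a_{i-1})^+$ is stochastically dominated by a standard exponential variable. For $i>1$ this is \eqref{eq:sweep}, and for $i=1$ it holds because every $\kappa(L)$ is pulled at least $\alpha_1T$ times. Therefore
\[
\E[e^{a_{r-1}}]\le e\prod_{i<r}(1-\epsilon_i)^{-1}\le4e .
\]
In the last round, \eqref{eq:sweep} shows that the conditional expectation of $e^{(\Lambda_r-a_{r-1})^+}$ is at most $1+\int_0^\infty(1+s)^{-2}ds=2$. Hence $\E[e^{\Lambda_r}]\le8e<22$, and the best cost $y$ satisfies $\E[y]\le v+22\sigma$.

Now add to round $r$ another $22T$ pulls of a fixed arm $k$ with $g_k(v)=g(v)$. In the analysis, we reveal them last and one at a time. By Jensen's inequality, each lowers $\E[y]$ by $\E[g_k(y)]\ge g_k(\E[y])$. As long as $\E[y]>v$, this is at least $g(v)\ge\sigma/T$ by \eqref{eq:sigma}. The final value is thus at most $v$.

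It remains to count the pulls. The definition of $a_i$ gives $\Lambda_i\le e^{D_i}a_i$. Each round $i<r$ therefore uses at most $\alpha_iD_{i-1}T+K=\epsilon_iT+K$ pulls. Since $a_{r-1}\ge1$, the last sweep uses at most
\[
T\Bigl(D_{r-1}+\int_0^\infty\frac{2\,ds}{(1+s)^2}\Bigr)+K=(D_{r-1}+2)T+K
\]
pulls. The total is at most $(D_{r-1}+25)T+rK$.

Finally, $D_i\le\ell_i+4(r-i)$ for $0\le i<r$. This is clear for $i=0$, and with $j=r-i\ge1$ the inductive step is
\[
D_i\le\log(\ell_{i-1}+4j+4)+j\log4\le\ell_i+\log(4j+5)+j\log4\le\ell_i+4j .
\]
In particular $D_{r-1}\le\ell_{r-1}+4$, which proves the lemma.
\end{proof}

\subsection{Lower Bound for $r$ Rounds}

The hard instance is a ladder. Each arm has one good outcome, and better outcomes are rarer. An oracle with full feedback descends one rung at a time, and it spends long on a rung only if it is stuck there. An oracle with few rounds has to guess where it will be stuck.

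\begin{lemma}\label{lem:rounds-lower}
Let $c,\eta>0$ and $\gamma=1-e^{-\eta}$. Let $m_0=K$, and let $m_1,\ldots,m_{r-1}$ be positive integers with $m_i\le m_{i-1}/2$. If
\[
\theta:=\frac{c}{\gamma m_{r-1}}+\frac{2c}{\gamma}\sum_{i=1}^{r-1}\frac{e^{\eta m_i}}{m_{i-1}}<1,
\]
then $\rho_r(K)\ge c$.
\end{lemma}

\begin{proof}
Let $M>0$ be a constant to be chosen below. For $0\le j<K$, put $u_j=e^{-\eta j}$ and $b_j=e^{M(u_j-1)}$, and put $b_K=0$. We use the template $H_k(x)=Mu_{k-1}\ind[x\ge b_k]$. Thus arm $k$ returns $1$ with probability $e^{-Mu_{k-1}/N}$ and returns $b_k$ otherwise.

Consider the policy that plays arm $j+1$ while its best cost is $b_j$. As $N\to\infty$, its holding times converge to independent exponential variables $Z_j$ with rates $Mu_j$. Conditioning on $Z_0,\ldots,Z_{j-1}$ gives
\[
P(Z_0+\cdots+Z_j>1)\le e^{-Mu_j}\prod_{i<j}(1-u_j/u_i)^{-1}\le\gamma^{-K}e^{-Mu_j}.
\]
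Multiplying by $b_j$ and summing over $j$, we find that
\begin{equation}\label{eq:ladder}
V_N(\pi_{\rm opt})\le K\gamma^{-K}e^{-M}+o(1).
\end{equation}

Now take an $r$-round oracle with at most $cN$ pulls. Suppose that its $i$th batch has $n_{i,k}N$ pulls of arm $k$. For $0\le j<K$, put
\[
p_i(j)=\sum_{k>j}n_{i,k}e^{-\eta(k-1-j)}.
\]
Given the past and the composition of the batch, the probability that all its pulls of arms $k>j$ return $1$ is $e^{-Mu_jp_i(j)}$. Summing a geometric series gives $\sum_jp_i(j)\le c/\gamma$.

We choose nested windows of rungs, starting from $W_0=\{0,\ldots,K-1\}$. For $1\le i<r$, there are at least $m_{i-1}/2$ ways to place a window $W_i=\{j_i,\ldots,j_i+m_i-1\}$ inside $W_{i-1}$. We take the first with $p_i(j_i)\le2c/(\gamma m_{i-1})$. In the last round, we take the first $j_r\in W_{r-1}$ with $p_r(j_r)\le c/(\gamma m_{r-1})$. Each $j_i$ is determined before batch $i$ is sampled. For $i<r$ we have $j_i\le j_r<j_i+m_i$, so $u_{j_i}\le e^{\eta m_i}u_{j_r}$. It follows that
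\[
S:=\sum_{i=1}^ru_{j_i}p_i(j_i)\le\theta u_{j_r}.
\]

Let $A$ be the event that, in every round $i$, all pulls of arms $k>j_i$ return $1$. Conditioning round by round gives $\E[\ind_Ae^{MS}]=1$. On $A$, the final cost is at least $b_{j_r}$. The oracle's value is therefore at least
\[
e^{-M}\,\E\bigl[\ind_Ae^{Mu_{j_r}}\bigr]\ge e^{-M}e^{M(1-\theta)u_{K-1}}\,\E\bigl[\ind_Ae^{MS}\bigr]=e^{-M}e^{M(1-\theta)u_{K-1}}.
\]
Choose $M$ so that $e^{M(1-\theta)u_{K-1}}\ge2K\gamma^{-K}$. This value then exceeds \eqref{eq:ladder} by a fixed margin for all large $N$, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Upper Bounds without the Horizon}

\begin{lemma}\label{lem:diagonal}
For every $T$, we have $V_{\lfloor eT\rfloor}(\pi_{\rm diag})\le V_T(\pi_{\rm sa})$.
\end{lemma}

\begin{proof}
Let $T'=\lfloor eT\rfloor$. Since $\sum_{t=T}^{T'}1/t\ge\log((T'+1)/T)>1$, there are weights $0\le w_t\le1/t$ with $\sum_{t=T}^{T'}w_t=1$. The weighted inequality of arithmetic and geometric means gives
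\[
P(y_{T'}>x)\le\prod_{t=T}^{T'}\bigl(1-F_{k^*(t)}(x)\bigr)^{tw_t}\le\sum_{t=T}^{T'}w_t\bigl(1-F_{k^*(t)}(x)\bigr)^t .
\]
Integrating over $x$ yields $\E[y_{T'}]\le\sum_tw_tV_t(\pi_{\rm sa})\le V_T(\pi_{\rm sa})$.
\end{proof}

To do better, we use feedback to imitate the envelope. For $q\in(0,1]$, we define a \emph{$q$-trial}, which consists of a single pull. Choose $w\in[0,1]$ with $G(w-)\le q\le G(w)$, and let $k,k'$ be the arms from Lemma~\ref{lem:envelope}(A). The trial either pulls $k$ and accepts a sample below $w$, or pulls $k'$ and accepts a sample that is at most $w$. It randomizes between these options so that it accepts with probability exactly $q$. Under either option, the sample $x$ satisfies $\E[(w-x)\ind[\text{accept}]]=g(w)$. Hence
\begin{equation}\label{eq:trial}
\E[x\mid\text{accept}]=w-\frac{g(w)}q=\int_0^1\Bigl(1-\frac{G(z)}q\Bigr)^+dz .
\end{equation}

\begin{definition}[halving oracle]
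The halving oracle starts with $q=1$. At each step it makes a $q$-trial, and after each acceptance it replaces $q$ by $q/2$.
\end{definition}

\begin{lemma}\label{lem:halving}
For every $t\ge1$, the halving oracle satisfies
\[
\E[y_t]\le\int_0^1(1-G(z))\Bigl(1-\frac{G(z)}2\Bigr)^{t-1}dz .
\]
\end{lemma}

\begin{proof}
Let $q_t$ be the parameter of the last accepted trial among the first $t$. Then $q_1=1$, and $q_t$ is a Markov chain that moves from $q$ to $q/2$ with probability $q/2$ and otherwise stays put. The choice of each trial depends on the past only through the pattern of acceptances. Given this pattern, the mean of the last accepted sample is thus given by \eqref{eq:trial} with $q=q_t$. Since $y_t$ is at most that sample,
\[
\E[y_t]\le\int_0^1\E\bigl[(1-G(z)/q_t)^+\bigr]\,dz .
\]
Fix $z$, and write $p=G(z)$ and $f(q)=(1-p/q)^+$. If $q>p$, the expected decrease of $f$ in one step from $q$ is
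\[
\frac q2\bigl(f(q)-f(q/2)\bigr)=\frac12\min\{p,q-p\}\ge\frac12\cdot\frac{p(q-p)}q=\frac p2f(q).
\]
If $q\le p$, then $f$ is zero and remains zero. So $\E[f(q_t)]\le(1-p)(1-p/2)^{t-1}$.
\end{proof}

\subsection{Lower Bounds without the Horizon}

The first construction makes the weighting in Lemma~\ref{lem:diagonal} essentially necessary. A pull of the arm suited to horizon $t$ does a fraction $1/t$ of the work for each shorter horizon, and none of the work for a longer one.

\begin{lemma}\label{lem:e-lower}
Theorem~\ref{thm:horizon}(B) holds.
\end{lemma}

\begin{proof}
Let $\eta=K^{-1/2}$ and $\tau_j=e^{\eta j}$ for $1\le j\le K$. Choose $\epsilon>0$ with $ce^{2\eta-1}<1-\epsilon$. Put $u_{K+1}=0$ and $u_j=(u_{j+1}+\log(2K))/\epsilon$. Split $[0,1)$, from right to left, into intervals $I_1,\ldots,I_K$ that are closed on the left and have lengths $e^{u_j}/Z$, where $Z=\sum_{j\le K}e^{u_j}$. On $I_j$, let $H_k=u_j/\tau_k$ if $j\le k$ and $H_k=0$ otherwise. Spending time $n_k$ on each arm $k$ then gives the value
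\begin{equation}\label{eq:cover}
\frac1Z\sum_{j=1}^K\exp\Bigl(u_j\Bigl(1-\sum_{k\ge j}\frac{n_k}{\tau_k}\Bigr)\Bigr).
\end{equation}
In particular, playing arm $j$ for time $\tau_j$ gives a value of at most $Ke^{u_{j+1}}/Z$.

Fix a non-adaptive horizon-free oracle. Let $n_k(s)$ be the expected time that it has spent on arm $k$ by time $s$, and put $S_j=\sum_{k\ge j}n_k(c\tau_j)/\tau_k$. A pull of arm $k$ at time $s$ adds $1/(N\tau_k)$ to $S_j$ exactly when $a(s)\le\tau_j\le\tau_k$, where $a(s)=\max\{\tau_1,s/c\}$. If there are any such $j$, their number is at most
\[
\frac1\eta\log\frac{e^\eta\tau_k}{a(s)}\le\frac{e^{\eta-1}\tau_k}{\eta\,a(s)},
\]
where we used $\log x\le x/e$. Summing over the pulls and using $1/(K\eta)=\eta$ gives
\[
\frac1K\sum_jS_j\le\frac{e^{\eta-1}}{K\eta}\int_0^{c\tau_K}\frac{ds}{a(s)}+o(1)
=\frac{ce^{\eta-1}(1+(K-1)\eta)}{K\eta}+o(1)\le ce^{2\eta-1}+o(1).
\]
For large $N$, some $j$ therefore has $S_j\le1-\epsilon$. By \eqref{eq:cover} and Jensen's inequality, the oracle's value at time $c\tau_j$ is at least $e^{\epsilon u_j}/Z=2Ke^{u_{j+1}}/Z$. This exceeds the value of arm $j$ at time $\tau_j$ by at least $K/Z$, and Lemma~\ref{lem:transfer} applies.
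\end{proof}

\begin{lemma}\label{lem:adaptive-lower}
Theorem~\ref{thm:horizon}(D) holds.
\end{lemma}

\begin{proof}
Let $c=1.01$, $a=10^{-2}$ and $\beta=5\cdot10^{-5}$. Take $(H_1,H_2)=(0,\beta)$ on $[0,a)$ and $(H_1,H_2)=(2,1)$ on $[a,1)$. Fix a horizon-free oracle, and let $W$ be the expected time that it spends on arm $1$ by time $c\log2$.

Suppose first that $W\le0.23$. From a best cost $Y$, the expected improvement is at most $2Y/N$ for arm $1$ and at most $Y/N$ for arm $2$. Thus
\[
\E[Y_{t+1}]\ge(1-1/N)\,\E[Y_t]-P(k_{t+1}=1)/N .
\]
The oracle's value at time $c\log2$ is then at least $2^{-c}-W-o(1)>0.266$ for large $N$. Playing arm $1$ for time $\log2$ gives a value of at most $a+1/4=0.26$.

Suppose next that $W>0.23$. By time $20c$, the oracle has spent expected time at most $19.97$ on arm $2$, so it has seen the cost $0$ with probability at most $19.97\beta$. Its value is at least $a(1-19.97\beta)$. Playing arm $2$ for time $20$ gives a value of at most
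\[
ae^{-20\beta}+e^{-20}\le a(1-20\beta+200\beta^2)+0.005\,a\beta=a(1-19.985\beta).
\]
In both cases there is a fixed margin, and Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:feedback} and \ref{thm:horizon}}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
A batch with $T$ pulls of every arm contains enough samples to simulate any policy for $T$ steps, so $\rho_1(K)\le K$. For $r=1$, the condition of Lemma~\ref{lem:rounds-lower} reads $c<\gamma K$. Letting $\eta\to\infty$ gives $\rho_1(K)\ge K$.

Let $r\ge2$. The upper bound follows from Lemmas~\ref{lem:envelope}(B) and~\ref{lem:rounds-upper}. For the lower bound, write $\ell=\ell_{r-1}$, $s=\ell-4\log\ell$ and $c=s-3$. We may assume that $c>0$. Then $\ell>10$, and $\ell_{i-1}=e^{\ell_i}$ for $1\le i<r$. We apply Lemma~\ref{lem:rounds-lower} with
\[
\eta=1/\ell,\qquad m_i=\lceil\ell_i\rceil\quad(0\le i\le r-2),\qquad m_{r-1}=\lfloor\ell s\rfloor .
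\]
These numbers satisfy $m_i\le m_{i-1}/2$. Also $1/\gamma\le\ell+1$, so $2c/\gamma\le4\ell^2$.

In the sum defining $\theta$, the term $i=r-1$ is at most $e^{s-\ell}=\ell^{-4}$. Each earlier term is at most $e^{-\ell_i/2}$, and these add up to at most $2\exp(-e^\ell/2)\le\ell^{-4}$. Hence
\[
\theta\le\frac{(s-3)(\ell+1)}{\ell s-1}+\frac8{\ell^2}.
\]
The first term is less than $1-1/\ell$, because $(1-1/\ell)(\ell s-1)-(s-3)(\ell+1)=3\ell-2s+2+1/\ell>0$. The second is less than $1/\ell$. Thus $\theta<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
Parts (A), (B) and (D) follow from Lemmas~\ref{lem:diagonal}, \ref{lem:e-lower} and~\ref{lem:adaptive-lower}. For (C), by Lemma~\ref{lem:envelope}(B), it suffices to give a horizon-free oracle such that, for every $c>2$, we have $\E[y_{\lceil cT\rceil}]\le v_T$ for all large $T$. Let $x_0=\inf\{x:G(x)>0\}$.

Suppose that $G(x_0)=0$. We use the halving oracle. By Lemma~\ref{lem:halving},
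\[
v_T-\E[y_{\lceil cT\rceil}]\ge\int_0^1\bigl[(1-G(x))^T-(1-G(x)/2)^{cT}\bigr]\,dx .
\]
Choose $\delta\in(0,1)$ so that $(1-p/2)^c<1-p$ for $0<p\le\delta$. The integrand is nonnegative where $G\le\delta$, and it is at least $-(1-\delta/2)^{2T}$ elsewhere. Since $G$ is right-continuous at $x_0$, there are $\delta'>0$ and an interval of positive length on which $\delta'\le G\le\delta/2$. On this interval, the integrand is at least $\frac12(1-\delta/2)^T$ for large $T$. The integral is therefore eventually positive.

Suppose that $p=G(x_0)>0$. By Lemma~\ref{lem:envelope}(A), some arm has $F_k(x_0)=p$. Playing it at every step gives $\E[y_t]\le x_0+(1-p)^t$. If $p=1$, we are done because $v_T\ge x_0$. Otherwise, choose $\lambda$ with $(1-p)^c<\lambda<1-p$. By right continuity, $1-G\ge\lambda$ on some interval $[x_0,x_0+d]$ with $d>0$. Then $v_T\ge x_0+d\lambda^T\ge x_0+(1-p)^{cT}$ for large $T$.
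\end{proof}

\section{Related Work}

The extreme bandit problem is due to \citet{cicirello}. Later work mostly studies how to learn a tail-dominant arm under assumptions on the distributions \citep{carpentier,achab,bhatt,baudry}. The regret criterion and the benchmark oracles used here come from \citet{nishihara}. They also define a horizon-free greedy oracle, which maximizes expected improvement, and \citet{kikkawa} build a learning algorithm around an oracle of that kind. We are not aware of earlier results on the extreme regret of batched or horizon-free oracles.

With known distributions, the problem is a form of stochastic probing. For stochastic submodular maximization, \citet{asadpour} prove an adaptivity gap of $e/(e-1)$ and, under a cardinality constraint, a $1-1/e$ guarantee for the greedy policy. These results compare rewards at equal budgets. They do not bound the budget needed to reach the optimal value.

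The closest work on minimization is that of \citet{goel} and \citet{wang}, in which each variable can be probed once. For costs in $\{0,\ldots,m\}$, they approximate the non-adaptive and the adaptive optimum, respectively, using $O(\log\log m)$ times the budget. \citet{wang} do so by an adaptive search over thresholds, and they show that the adaptivity gap in value is unbounded. \citet{goel} obtain hardness by relating the expected minimum to covering programs, an idea that also underlies \eqref{eq:cover}. Theorem~\ref{thm:feedback} measures the gap in budget, with no loss in value and no dependence on the range of the costs. Our envelope is the standard lattice bound for second-order stochastic dominance \citep{muller}.

Tradeoffs between rounds and cost are known for stochastic submodular cover, where the loss is governed by an $r$th root \citep{ghuge}. Iterated logarithms and a $\log^*$ round complexity appear in batched best-arm identification \citep{agarwal}. There the rounds serve to learn the arms, whereas here the arms are known.

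Restarting with doubled horizons turns any horizon-aware policy into a horizon-free one at a factor of $4$ \citep{russell}. Theorem~\ref{thm:horizon}(A) and (C) improve on this general bound. The constant $e$ is the optimal randomized ratio for online bidding \citep{chrobak}, and the harmonic weights in Lemma~\ref{lem:diagonal} and the averaging in Lemma~\ref{lem:e-lower} follow the analysis of that problem. In our setting, convexity lets a deterministic sequence attain the randomized ratio at every horizon.

\section{Discussion}

The three privileges of the optimal oracle can now be compared on one scale. Withholding the distributions costs a factor of $K$, and so does withholding all feedback. Nearly all of the second loss is recovered with a handful of rounds. Withholding the horizon costs a constant factor that is strictly greater than one.

Two quantities remain undetermined. We have only placed the optimal constant for adaptive horizon-free oracles between $1.01$ and $2$, and we do not claim that either end is sharp. The bounds in Theorem~\ref{thm:feedback} agree in their leading term but differ by $O(1+\log\ell_{r-1})$.

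The ladder instances have costs that span many orders of magnitude, and their expected minimum is driven by rare runs of bad luck. Validation errors need not behave this way. It would be useful to know how many rounds are needed when costs are measured only to a limited precision.

\appendix

\section{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

We place a copy of the template on each dyadic interval. Let $B$ be an upper bound on all the $H_k$. Choose an integer $N_1\ge(B+2)^2$, and put $N_{m+1}=N_m^4$. Define $h_k(0)=0$ and
\[
h_k(x)=\frac{H_k(2^mx-1)}{N_m}+\frac1{N_m^2}\qquad\text{for }2^{-m}\le x<2^{1-m},\quad m\ge1 .
\]
On the $m$th interval, $h_k$ lies between $N_m^{-2}=N_{m+1}^{-1/2}$ and $(B+1)/N_m\le N_m^{-1/2}$. Hence $h_k$ is nondecreasing and right-continuous on $[0,1)$. Let $\mu_k$ be the distribution on $[0,1]$ that exceeds $x\in[0,1)$ with probability $e^{-h_k(x)}$. We call $h_k$ its cumulative hazard.

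Fix $m$, and let $X$ be a sample from arm $k$ of $\nu^{N_m}$. Put $\xi=2^{-m}(1+X)$ if $X<1$, and $\xi=1$ otherwise. The cumulative hazard of $\xi$ is $0$ below the $m$th interval, $H_k(2^mx-1)/N_m$ on it, and $H_k(1-)/N_m$ above it. Subtracting this from $h_k$ leaves a nonnegative, nondecreasing function that equals $N_m^{-2}$ on the $m$th interval. Let $\zeta$ be an independent variable with that cumulative hazard. Then $\min\{\xi,\zeta\}$ has distribution $\mu_k$, and $P(\zeta<2^{1-m})\le N_m^{-2}$.

To run a policy for $\mu_1^K$ on $\nu^{N_m}$, generate $\zeta$ internally and report $\min\{\xi,\zeta\}$. For the other direction, draw $X$ from its conditional distribution given the observed value of $\min\{\xi,\zeta\}$. Both simulations act on one sample at a time, so they preserve all of the listed properties.

Under this coupling, $y_t=2^{-m}(1+Y_t)$ unless some $\zeta$ among the first $t$ pulls is below $2^{1-m}$, or $y_t>2^{1-m}$. For any policy, these two events have probabilities at most $tN_m^{-2}$ and $e^{-t/\sqrt{N_m}}$, respectively. It follows that
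\[
\bigl|2^m\E[y_t]-1-\E[Y_t]\bigr|\le2^m\Bigl(\frac t{N_m^2}+e^{-t/\sqrt{N_m}}\Bigr).
\]
Since $N_m$ grows doubly exponentially, the right side tends to zero uniformly for $t/N_m$ in a compact subset of $(0,\infty)$. \qed

\end{document}
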